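# Approximating the Mismatch String Kernel in Time Õ(n + (nm/k)²), with a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k,m$-mismatch kernel compares two sequences through their length-$k$ substrings, allowing $m$ mismatches. Its standard algorithms are either exponential in $k$ or $m$, or quadratic in the sequence length $n$. We give a deterministic algorithm that approximates the kernel within a factor $1\pm\epsilon$ in time $\tilde O(n+(nm/k)^2)$. It works for all $1\le m\le k$ and every polynomial-size alphabet $\Sigma$, and its dependence on $1/\epsilon$ is polylogarithmic.

Under the Strong Exponential Time Hypothesis, whenever the second term is polynomially larger than $n$, it cannot be reduced by a polynomial factor. This holds even for two-letter sequences and polynomial approximation factors. It applies to every efficiently computable choice of parameters with $m=\omega(\log n)$, $k\le n/3$, and $m/k$ below $1-1/|\Sigma|$ by a constant margin. The methods also give an $\tilde O(n+(nd/\ell)^2)$ algorithm for the longest common substring with $d$ mismatches, where $\ell$ is the length of the answer.

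## 1 Introduction

String kernels allow support vector machines to classify proteins, DNA, text and quantized audio. The mismatch kernel [2] represents a sequence by the number of times each word of length $k$ (a $k$-mer) occurs in it with at most $m$ substitutions. The kernel value is the inner product of two such vectors. Larger values of $k$ and $m$ capture longer and more diverged similarities, so one wants to know how the cost of the kernel grows with them.

Evaluating the kernel involves two tasks [3]: i) finding the number $\mathcal I_t$ of words within distance $m$ of both of two $k$-mers at distance $t$, and ii) finding the number $M_t$ of pairs of $k$-mers at distance $t$, one from each sequence. Farhan et al. [1] gave a formula for the first task and a sampling estimator for the second, aiming at near-linear time for large $k$ and $m$. Their error bound is additive and is measured against the largest weight $\mathcal I_0$, which can be exponentially larger than the kernel value. This leaves the question of how much time a multiplicative approximation requires.

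We show that, over a wide range, the answer depends on $k$ and $m$ only through the mismatch rate $m/k$. Our deterministic algorithm achieves relative error $\epsilon$ in time $\tilde O(n+(nm/k)^2)$ (Theorem 3.10). This is near-linear whenever $m\le k/\sqrt n$.

Our lower bound assumes the Strong Exponential Time Hypothesis (SETH). Suppose that $m=\omega(\log n)$, $k\le n/3$ and $m\le(1-\eta)(1-1/|\Sigma|)k$ for a constant $\eta>0$. If $(nm/k)^2$ is polynomially larger than $n$, then no algorithm improves on it by a polynomial factor (Theorem 4.1). The bound holds separately for each efficiently computable choice of $k$ and $m$ as functions of $n$. At a constant mismatch rate in this range, the direct quadratic algorithm is therefore essentially optimal, whether $k$ is barely superlogarithmic or linear in $n$.

The algorithm uses a new inequality showing that the weights $\mathcal I_t$ decay geometrically, so that at low mismatch rates only logarithmically many counts $M_t$ matter. We compute each of these exactly, without enumerating the pairs. The lower bound must make a pair of long windows test just one pair of short vectors, although each window holds many vectors. We arrange the vectors and their complements periodically, so that everything except a short overhang contributes a constant to the distance.

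## 2 Related Work

The trie algorithm of [2] takes $O(k^{m+1}|\Sigma|^m n)$ time. The counting algorithm of [3] sorts the $k$-mers on up to $2^k$ subsets of positions, and [4] applies this approach to gapped $k$-mers. The estimators of [1, 5] sample such subsets. In [1], the error analysis assumes that sampling reaches a variance target, while the runtime analysis assumes a constant cap on the number of samples. We use neither analysis.

Counting close substrings is also known as sequence mappability. For distance $d$ it takes $O\big(n\binom{\log n+d+1}{d+1}4^dd\big)$ time [6], which is $n^{1+o(1)}$ when $d=o(\log n)$. The longest common substring with $d$ mismatches can be found in $O(n^2)$ time [7]. If its length is $\ell$, it can be found in $O(n^2d/\ell)$ time [8], and faster for constant $d$ [9]. The method of [8] jumps between mismatches as in [13], and adapts to give the counts $M_t$ in $\tilde O(n^2m/k)$ time. This is the best earlier bound we know when $m$ is polynomial in $n$.

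A quadratic SETH lower bound is known when both the substring length and the number of mismatches are $\Theta(\log n)$ [10, 6]. That reduction gives each vector its own window. Padding it to length $k$ leaves room for $O(n/k)$ vectors and so yields at most $(n/k)^2$. Our reduction stores about $m/\log n$ vectors per window. It starts from Rubinstein's hardness theorem for approximate closest pair [14].

Our algorithm uses the structure theorem and pattern matching algorithm of Charalampopoulos, Kociumaka and Wellnitz [12]. The idea of describing nearly periodic strings by their deviations from the period also comes from single-pattern matching [11, 12]. Here both windows slide, and we must count over a two-dimensional set of alignments. Exponential decay of $\mathcal I_t/\mathcal I_0$ is studied in [15]. We need the decay of $\mathcal I_{t+2}/\mathcal I_t$ at every step.

## 3 Algorithm for Kernel Computation

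We work on a word RAM, with $s=|\Sigma|$ satisfying $2\le s\le n^{O(1)}$ and with $1\le m\le k\le|X|,|Y|\le n$. Logarithms are binary. The notation $\tilde O$ hides factors polylogarithmic in the input length and in $1/\epsilon$.

**The $k,m$-mismatch kernel:** Write $X[a,b)$ for the substring on positions $a,\dots,b-1$, and $d_H$ for Hamming distance. For starting positions $i,j$ of $k$-mers, let
$$D(i,j)=d_H\big(X[i,i+k),\,Y[j,j+k)\big).$$
Let $M_t$ count the pairs $(i,j)$ with $D(i,j)=t$. Let $\mathcal I_t$ count the words of $\Sigma^k$ within distance $m$ of both of two fixed words at distance $t$. Then $\mathcal I_t>0$ exactly when $t\le\min\{2m,k\}$, and the kernel is [3, 1]
$$K=K(X,Y\mid k,m)=\sum_t M_t\,\mathcal I_t. \tag{1}$$
A *diagonal* is the set of pairs with a given value of $j-i$. We use two known facts.

**Fact 3.1.** All the $M_t$ can be computed in $O(|X||Y|)$ time, by updating $D$ along each diagonal.

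**Fact 3.2** ([12], Main Theorems 4 and 8, with constants from Section 3 and the implementation of Section 7; see also [16]). A collection of strings can be preprocessed deterministically in near-linear time so that the longest common prefix or suffix of two substrings is found in constant time. Let $P$ be a substring in the collection, let $Y$ be a string in it with $|Y|\ge|P|$, and let $1\le d\le|P|$. Let $\mathrm{Occ}$ be the set of positions where $P$ occurs in $Y$ with at most $d$ mismatches.

(a) Either $|\mathrm{Occ}|\le576\,d|Y|/|P|$, or $P$ is at distance less than $2d$ from a string with period at most $|P|/(128d)$.

(b) The set $\mathrm{Occ}$ can be listed in $\tilde O(d^2|Y|/|P|+|\mathrm{Occ}|)$ time.

### 3.1 Decay of the Intersection Size

Take words $\alpha,\beta$ at distance $t$ and a third word $\gamma$. Among the $t$ differing positions, let $F$ be the set where $\gamma$ uses the letter of $\alpha$ or of $\beta$. Put $f=|F|$, and suppose $\gamma$ uses the letter of $\beta$ at $x$ positions of $F$. These positions contribute $x$ and $f-x$ to the two distances. Every other position contributes equally to both. Hence
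$$\mathcal I_t=\sum_{f=0}^t\sum_{x=0}^f\binom tf(s-2)^{t-f}\binom fx\,\mathrm{vol}\big(m-t+f-\max\{x,f-x\}\big), \tag{2}$$
where $\mathrm{vol}(h)=\sum_{0\le e\le h}\binom{k-t}e(s-1)^e$ and $0^0=1$. This is a rearrangement of the formula in [1].

**Theorem 3.3.**

(a) For $0\le t<k$,
$$\mathcal I_t-\mathcal I_{t+1}=\sum_x\binom t{2x}\binom{2x}x(s-2)^{t-2x}\binom{k-1-t}{m-t+x}(s-1)^{m-t+x}\ \ge0,$$
where the sum is over those $x$ for which the binomial coefficients are nonzero.

(b) If $0\le t\le k-2$ and $\eta_t:=1-\dfrac{sm}{(s-1)(k-t-1)}>0$, then
$$\mathcal I_{t+2}\le(1-\eta_t^2)\,\mathcal I_t.$$

*Proof.* Fix words $\alpha,\beta$ at distance $t$, of length $k-1$ for (a) and $k-2$ for (b). Let $g(a,b)$ count the words $\gamma$ of that length with $d_H(\gamma,\alpha)\le m-a$ and $d_H(\gamma,\beta)\le m-b$. The function $g$ is symmetric. Put $G_a=g(a,a)$.

(a) Appending one agreeing position gives $\mathcal I_t=G_0+(s-1)G_1$. Appending one differing position gives $\mathcal I_{t+1}=2g(0,1)+(s-2)G_1$. The difference $G_0-2g(0,1)+G_1$ counts the words at distance exactly $m$ from both $\alpha$ and $\beta$. Such words have $f=2x$, which gives the sum.

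(b) Appending two agreeing or two differing positions gives
$$\begin{aligned}
\mathcal I_t&=G_0+2(s-1)G_1+(s-1)^2G_2,\\
\mathcal I_{t+2}&=2g(0,2)+2G_1+4(s-2)g(1,2)+(s-2)^2G_2.
\end{aligned}$$
Inclusion–exclusion gives $2g(1,2)\le G_1+G_2$.

We also have $g(0,2)\le G_1$. To see this, fix $F$ and the letters of $\gamma$ outside it. Suppose these letters contribute $m-h$ to each distance. Then $G_1$ receives the sum of $\binom fx$ over $x\in[f-h+1,h-1]$, an interval centered at $f/2$. The count $g(0,2)$ receives the sum over the same interval shifted by one, which is no larger.

These two inequalities give $\mathcal I_{t+2}\le2sG_1+s(s-2)G_2$, and therefore
$$\mathcal I_t-\mathcal I_{t+2}\ge G_0-2G_1+G_2. \tag{3}$$

Let $S_a=G_a-G_{a+1}$, the number of words whose larger distance is exactly $m-a$. Put
$$q=\frac{m}{(s-1)(k-t-1-m)}.$$
Since $\eta_t>0$, we have $0<q<1$. There are $N(e)=\binom{k-2-t}e(s-1)^e$ ways to change $e$ of the agreeing positions, and $N(e-1)\le qN(e)$ for all $e\le m$. Summing over the letters at the differing positions gives $S_{a+1}\le qS_a$ for $a\ge0$.

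It follows that $G_{a+1}\le qG_a$ and $S_0\ge(1-q)G_0$. The right side of (3) is thus $S_0-S_1\ge(1-q)^2G_0$, while $\mathcal I_t\le(1+(s-1)q)^2G_0$. The claim follows because $(1-q)/(1+(s-1)q)=\eta_t$. ∎

**Corollary 3.4.** All nonzero weights $\mathcal I_t$ can be computed to relative error $\epsilon$ in total time $\tilde O(m^2)$. For a single $t\le\min\{2m,k\}$, a number between $\mathcal I_t/(2t+2)$ and $\mathcal I_t$ can be computed in time $\tilde O(m)$.

*Proof.* Evaluate (2) at $t=\min\{2m,k\}$ and move downward using Theorem 3.3(a). This takes $O(m^2)$ additions, multiplications and divisions of nonnegative numbers, so floating point numbers with $O(\log(n/\epsilon))$ bits suffice. For the second claim, keep only $x=\lfloor f/2\rfloor$ in (2). This is the largest term of the inner sum. ∎

### 3.2 Computing $M_t$

**Problem 3.5.** Given $d\ge1$ and $t\le d$, compute $C_t=M_0+\dots+M_t$.

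If $128d>k$, Fact 3.1 is fast enough for our purposes. So assume that $p=\lfloor k/(128d)\rfloor\ge1$.

Divide the starting positions in each sequence into *blocks* of $\lceil k/2\rceil$ consecutive positions, the last possibly shorter. The *core* of a block $[i_0,i_1]$ is the substring on $[i_1,i_0+k)$. It has length at least $k/2$ and lies inside every $k$-mer that starts in the block.

A *background* is a map $Z:\mathbb Z\to\Sigma$ with a period at most $p$. An *error* of $X$ against $Z$ is a position $u$ with $X[u]\ne Z(u)$, and likewise for $Y$.

**Lemma 3.6.** There is at most one background against which a given core has at most $5d$ errors. It can be found, or shown not to exist, in $O(k)$ time.

*Proof.* By the theorem of Fine and Wilf [17], two backgrounds that agree on $2p$ consecutive positions are equal. The core contains $32d$ disjoint pieces of length $2p$. Distinct backgrounds therefore differ at $32d$ or more of its positions, which proves uniqueness.

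Compute the shortest period of each piece. If it is at most $p$, extend the piece to a background. If the desired background exists, at least $27d$ pieces have no errors, and each of them produces it. A majority vote finds the only possible candidate with $O(d)$ comparisons, each taking $O(p)$ time. One scan verifies it. ∎

**Lemma 3.7.** Suppose all $k$-mers of $X$ starting in an interval $W$ contain a position $a$. For any diagonal, the contribution of its pairs with $i\in W$ to all of $M_0,\dots,M_d$ can be computed in $\tilde O(d)$ time.

*Proof.* Using common prefix and suffix queries along the diagonal, list the first $d+1$ mismatches at or after $a$ and the last $d+1$ before $a$. Stop early at the end of either string. A window that contains an unlisted mismatch also contains $d+1$ listed ones. Thus the number of listed mismatches in a window equals $D$ whenever either number is at most $d$. As a function of $i$, this number has $O(d)$ constant pieces. ∎

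Call a substring of $X$ *rare* if its length lies in $[k/2,k]$ and it has at least $2d$ errors against every background. By Fact 3.2, it has $O(d|Y|/k)$ occurrences in $Y$ with at most $d$ mismatches, and these can be listed in $\tilde O(d^2|Y|/k)$ time.

Suppose all $k$-mers starting in an interval contain the same rare substring. Every pair from this interval with $D\le d$ lies on the diagonal of one of these occurrences. By Lemma 3.7, the interval's contribution to $M_0,\dots,M_d$ can be computed in time
$$\tilde O(d^2|Y|/k). \tag{4}$$

We apply this to each block $[i_0,i_1]$ of $X$. If its core is rare, (4) covers the whole block. Otherwise the core has fewer than $2d$ errors against a unique background $Z$. In this case define:

- $l$ as the largest index in the block for which $X[l,i_0+k)$ has at least $2d$ errors against $Z$, or $i_0-1$ if there is none;
- $r$ as the smallest index in the block for which $X[i_1,r+k)$ has at least $2d$ errors against $Z$, or $i_1+1$ if there is none.

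Each of these two substrings is rare when it exists, because any background with fewer than $2d$ errors on it must equal $Z$ by Lemma 3.6. So (4) covers the starts $i\le l$, and then the remaining starts $i\ge r$. What is left is the interval $W=\{i:l<i<r\}$. The union of its $k$-mers has fewer than $4d$ errors against $Z$.

For each block $[j_0,j_1]$ of $Y$, find the background $Z'$ of Lemma 3.6, if it exists. Let $W'$ be the set of starts $j$ in the block for which both $Y[j,j_0+k)$ and $Y[j_1,j+k)$ have at most $5d$ errors against $Z'$. This is an interval, and the union of its $k$-mers has at most $10d$ errors.

We store all these intervals and error positions. For each background we also store its shortest period, the lexicographically least rotation of one period, and a position where that rotation starts. Sorting gives equal rotations the same integer name. The preprocessing takes near-linear time.

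**Lemma 3.8.** Fix such an interval $W$ and a block of $Y$. For any $t\le d$, their contribution to $C_t$ can be computed in $\tilde O(d^2)$ time. Their contribution to all of $M_0,\dots,M_d$ can be computed in $\tilde O(d^{5/2})$ time.

*Proof.* Suppose $i\in W$ and $D(i,j)\le d$. Then $Y[j,j+k)$ has fewer than $5d$ errors against the shift of $Z$ by $j-i$. By Lemma 3.6, $Z'$ exists and equals that shift. Also $j\in W'$.

Call $(i,j)$ *aligned* if $Z'(u+j-i)=Z(u)$ for all $u$. Only aligned pairs in $W\times W'$ matter. Either no pair is aligned, or alignment means that $j-i$ lies in one residue class modulo the shortest period. The stored names and positions determine this class in constant time.

Let $U$ and $V$ be the two stored error sets, each of size $O(d)$. Put $a(i)=|U\cap[i,i+k)|$ and $b(j)=|V\cap[j,j+k)|$. For an aligned pair in $W\times W'$,
$$D(i,j)=a(i)+b(j)-c(i,j),\qquad
c(i,j)=\sum_{\substack{(u,v)\in U\times V\\ v-u=j-i,\ \ i\le u<i+k}}\big(1+\mathbf 1[X[u]=Y[v]]\big). \tag{5}$$
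Indeed, an error facing a non-error is a mismatch. Two errors facing each other are counted twice in $a+b$, but contribute one if their letters differ and zero otherwise.

Each of $a$ and $b$ has $O(d)$ constant pieces. They divide $W\times W'$ into $O(d^2)$ rectangular *cells*, on each of which $a+b$ is constant. Each pair $(u,v)$ contributes to $c$ along one diagonal segment. Sorting the endpoints therefore divides the support of $c$ on aligned diagonals into $O(d^2)$ disjoint segments on which $c$ is constant. Label each segment with that value.

We claim that, after $\tilde O(d^2)$ preprocessing, we can count in $\tilde O(1)$ time the points of a rectangle that lie on segments with labels in a given range. A rectangle is a signed sum of four quadrants $\{i\le I,\ j\le J\}$. A segment is a difference of two rays $\{(u+x,v+x):x\ge0\}$. The number of points of such a ray in the quadrant is
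$$\begin{cases}\max\{0,I-u+1\}&\text{if }v-u\le J-I,\\ \max\{0,J-v+1\}&\text{otherwise.}\end{cases}$$
So it suffices to obtain signed sums of $1$, $u$ and $v$ over orthogonal ranges in the coordinates $(\text{label},v-u,u)$ and $(\text{label},v-u,v)$. Range trees provide these sums, which proves the claim.

Now take a cell with $a+b=w$. If $w\le t$, all its aligned pairs count toward $C_t$. Their number is found by elementary arithmetic on residues. If $w>t$, then by (5) we need the points on segments with label at least $w-t$, which takes one query. This proves the first bound.

For the second bound, start with the histogram of $a+b$ over aligned pairs and correct it. Only $O(d^{3/2})$ diagonals contain more than $\sqrt d$ pairs of $U\times V$. Correct each of them directly from (5) in $\tilde O(d)$ time, and discard its segments. The remaining labels are at most $2\sqrt d$. One query for each cell and each label completes the correction. ∎

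**Theorem 3.9.** Fix $k$ and $1\le d\le k$. After deterministic near-linear preprocessing of a collection of sequences, the following can be computed exactly for any two of them, $X$ and $Y$:

(a) any one count $C_t$ with $t\le d$, in time $\tilde O(|X||Y|d^2/k^2)$;

(b) all of $M_0,\dots,M_d$, in time $\tilde O\big(|X||Y|\min\{d^{5/2}/k^2,\ d/k\}\big)$.

*Proof.* If $128d>k$, use Fact 3.1. Otherwise, sum (4) over the $O(|X|/k)$ blocks of $X$, and sum Lemma 3.8 over the $O(|X||Y|/k^2)$ pairs of blocks. For the second bound in (b), apply Lemma 3.7 to every block of $X$ and all $O(|Y|)$ diagonals that meet it. ∎

We now combine the two subsections.

**Algorithm 1: Relative-Kernel$(X,Y,k,m,\epsilon)$**

1. Compute weights $\mathcal I'_t$ with relative error $\epsilon/2$, by Corollary 3.4.
2. Set $d\gets2m$. If $128d>k$, compute all $M_t$ by Fact 3.1 and return $\sum_tM_t\mathcal I'_t$.
3. Compute $C_d$ by Theorem 3.9(a). If it is zero, return $0$.
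4. By binary search, find the least $t_{\min}$ with $C_{t_{\min}}>0$.
5. Set $r\gets\lceil\log(2n^2/\epsilon)\rceil$.
6. For $t_{\min}\le t\le\min\{d,t_{\min}+2r\}$, compute $M_t=C_t-C_{t-1}$, where $C_{-1}=0$.
7. Return $\sum M_t\mathcal I'_t$ over these values of $t$.

**Theorem 3.10.** For all $1\le m\le k$ and $0<\epsilon<1$, Algorithm 1 deterministically returns $K'$ with $|K'-K|\le\epsilon K$, in time
$$\tilde O\big(n+(nm/k)^2\big).$$
For a collection of sequences, the near-linear preprocessing is needed only once. Each kernel value then costs $\tilde O(|X||Y|m^2/k^2)$.

*Proof.* The weights cost $\tilde O(m^2)$, which is within the bound because $|X|,|Y|\ge k$. If step 2 returns, then $m/k>1/256$ and both claims are immediate. Otherwise there are $O(\log(n/\epsilon))$ calls to Theorem 3.9(a), which gives the runtime.

In this second case, every $t\le d$ satisfies $\eta_t\ge1-d/(k-d-1)>0.9$. Theorem 3.3 gives $\mathcal I_{t+2}\le\mathcal I_t/2$. The terms omitted from (1) therefore sum to at most
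$$n^2\,2^{-r}\,\mathcal I_{t_{\min}}\le\epsilon K/2.$$
Rounding the weights adds an error of at most $\epsilon K/2$. ∎

## 4 Lower Bound for Kernel Computation

We use SETH for randomized algorithms: for every $\delta>0$ there is a $q$ such that $q$-SAT on $v$ variables has no bounded-error algorithm running in time $O(2^{(1-\delta)v})$.

**Theorem 4.1.** Assume SETH and fix $\delta,\eta\in(0,1)$. Let $k,m,s,\Delta$ be integer functions of $n$, computable in $O(n)$ time. Suppose that, for all large $n$,
$$k\le n/3,\qquad m\le(1-\eta)(1-1/s)k,\qquad \log n\le\Delta=o(m),$$
and that
$$T:=\Big(\frac{nm}{k\Delta}\Big)^2\ge n^{1+\delta}.$$
Then no bounded-error algorithm approximates $K(X,Y\mid k,m)$ within a factor $2^\Delta$ in time $O(Tn^{-\delta})$. This holds even for sequences of length $n$ that use only two letters of $\Sigma$.

With $\Delta=\Theta(\log n)$, this matches the second term of Theorem 3.10. We reduce from the following gap problem.

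**Fact 4.2** ([14], Theorem 4.1 and the gap instances in its proof). Assume SETH. For every $\delta'>0$ there are $c,\gamma>0$ such that the following problem has no $O(N^{2-\delta'})$ time algorithm. The input consists of lists $U,V$ of $N$ vectors in $\{0,1\}^h$, with $h\le c\log N$, and an integer $0\le\tau\le h$. Writing $d(U,V)=\min_{u\in U,v\in V}d_H(u,v)$, the task is to distinguish $d(U,V)\le\tau$ from $d(U,V)\ge\tau+\gamma\log N$.

*Proof of Theorem 4.1.* Write $t_{\min}=\min_{i,j}D(i,j)$. We use the following lemma, which is proved afterward.

**Lemma 4.3.** There is an absolute constant $\lambda_0$ with the following property. Let $k\le n/3$, let $\lambda\ge\lambda_0$ be an integer, and suppose $L=\lfloor k/\lambda\rfloor\ge200h$. These parameters determine integers $N'=\Omega(nL/(kh))$ and $t_0\in[60L,\,80(L-h)]$ such that any two lists $U,V$ of $N'$ vectors in $\{0,1\}^h$ can be converted in $\tilde O(n)$ time into binary strings $X,Y$ of length $n$ with
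$$|t_{\min}-t_0-80\,d(U,V)|\le240.$$

Take an instance of Fact 4.2 with $\delta'=\delta/2$, and set $n=N$. By repeating coordinates, increase the gap to at least $\Gamma=\lceil24\Delta/\eta^2\rceil$. We keep the names $h$ and $\tau$ for the new dimension and threshold, so $h=O(\Delta)$.

Set $\lambda=\lceil Ck/m\rceil$, where $C=\max\{\lambda_0,200/\eta\}$. Then $L=\Theta(m)$ and $L\le m/C$. Since $\Delta=o(m)$, Lemma 4.3 applies for large $n$, with $N'=\Omega(nm/(k\Delta))$.

Split both lists into chunks of size $N'$, padding with repeated vectors. There are $O((k\Delta/m)^2)$ pairs of chunks. Apply the lemma to each pair, repeating coordinates as the strings are written. Put $t_1=t_0+80\tau+240$.

- If the chunks contain a pair at distance at most $\tau$, then $t_{\min}\le t_1$.
- If all their pairs have distance at least $\tau+\Gamma$, then $t_{\min}\ge t_1+80\Gamma-480\ge t_1+2\Gamma$.

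For large $n$,
$$t_1+2\Gamma\le80m/C+O(\Delta)\le\eta m/2.$$
Thus $\mathcal I_{t_1}>0$. Moreover, every $t<t_1+2\Gamma$ has $t+1\le\eta k/2$, so
$$\eta_t\ge1-\frac{1-\eta}{1-\eta/2}\ge\frac\eta2.$$
By Theorem 3.3, the first case gives $K\ge\mathcal I_{t_1}$. The second gives
$$K\le n^2(1-\eta^2/4)^\Gamma\,\mathcal I_{t_1}\le2^{-4\Delta}\,\mathcal I_{t_1}.$$

Corollary 3.4 supplies a number $\hat{\mathcal I}\in[2^{-\Delta}\mathcal I_{t_1},\mathcal I_{t_1}]$ in $\tilde O(n)$ time. A $2^\Delta$-approximation of $K$ is at least $2^{-\Delta}\hat{\mathcal I}$ in the first case and at most $2^{-2\Delta}\hat{\mathcal I}$ in the second. It therefore distinguishes them.

Run the supposed algorithm $O(\log n)$ times on each pair of chunks and take majority votes. Accept if some pair is accepted. Since $Tn^{-\delta}\ge n$, the total time is
$$\tilde O\big((k\Delta/m)^2\,Tn^{-\delta}\big)=\tilde O(n^{2-\delta}),$$
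contradicting Fact 4.2. ∎

*Proof of Lemma 4.3.* We first build strings over the six letters $0,1,\mathsf a,\mathsf b,\ast,\#$, with window length $L$. The *blank* $\ast$ appears only in the first string, and the blank $\#$ only in the second. Blanks therefore never match.

Let $A$ be the least number of the form $2^r-1$ with $A\ge4h$. Let $z\in\{\mathsf a,\mathsf b\}^A$ be one period of a maximal-length shift register sequence [18], which can be generated in $\tilde O(A)$ time. Every nontrivial cyclic shift of $z$ agrees with it in $(A-1)/2$ positions. Hence two copies of $z$ at a nonzero offset agree in at most $A/2$ positions.

Put $g=2A+h\le17h$, and write
$$L=2Bg+w,\qquad g\le w<3g,\qquad R=\lfloor B/4\rfloor.$$
Since $L\ge200h$, we have $B\ge4$.

*One group of vectors.* Take vectors $u_0,\dots,u_{R-1}$ from $U$ and $R$ vectors from $V$. Let $d^*$ be the minimum distance between these two groups. We build periodic strings $x,y$ from *slots* of length $g$.

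One period of $y$ has $B$ slots. Each has the form $z\,v\,\#^A$ for a vector $v$ of the second group, and every vector of that group appears.

One period of $x$ has $2B$ slots. For $0\le i<R$:

- slot $4i$ is the *live* slot $z\,u_i\,\ast^A$;
- slot $B+4i$ is its *echo* $\ast^A\,\bar u_i\,\ast^A$, where $\bar u_i$ is the bitwise complement of $u_i$.

All other slots of $x$ are blank. Consecutive nonblank slots are separated by at least three blank slots.

We claim that the largest number of agreements between length-$L$ windows of $x$ and $y$ is
$$(R+1)(A+h)-d^*. \tag{6}$$
The first $2Bg$ positions of a window cover a full period of $x$. Their agreements depend only on the relative shift of the two strings. The last $w$ positions meet at most one nonblank slot of $x$.

Suppose the shift is a multiple of $g$. A live slot and its echo then face identical slots of $y$. Together they contribute exactly $A+h$ agreements, whatever the vectors are. So the full period contributes $R(A+h)$. The last $w$ positions contribute at most $A+h-d^*$ from a live slot, or at most $h\le A$ from an echo. Since $w\ge g$, the value $A+h-d^*$ is attained by aligning the slots of a closest pair and placing them in these last positions.

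Suppose the shift is not a multiple of $g$. A copy of $z$ in $x$ meets at most one copy in $y$, and does so at a nonzero offset. A live slot and its echo together contribute at most $A/2+2h\le A$. The whole window contributes at most $(R+1)A$, which does not exceed (6). This proves the claim.

*Many groups.* Put $\rho=\lfloor n/(3k)\rfloor$ and $N'=\rho R=\Omega(nL/(kh))$. Divide each list into $\rho$ groups. For each group, write the first $2L$ letters of its periodic string followed by $L$ blanks, and concatenate the results.

Every length-$L$ window of each periodic string appears. Conversely, every window of the concatenation is obtained from such a window by replacing some letters with blanks, which cannot add agreements. This remains true if more blanks are added at either end. So the maximum agreement is
$$\mu=(R+1)(A+h)-d(U,V).$$
Using $A\ge g/3$ and $2Bg\le L\le3Bg$, we obtain
$$\mu\ge(R+1)A\ge Bg/12\ge L/36,\qquad (R+1)(A+h)\le Bg/2\le L/4. \tag{7}$$

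*Two letters and window length $k$.* Fix $240$ positive integers, called marks, such that ordered pairs of distinct marks have distinct differences. Powers of two will do. Let $\lambda_0$ exceed twice the largest mark, so that these differences are nonzero and distinct modulo $\lambda$.

Assign $40$ marks to each of the six letters. Encode a letter by the binary word of length $\lambda$ with ones exactly at its marks. The encoded strings have length $3L\rho\lambda\le n$. Append encoded blanks and truncate to length $n$, obtaining $X$ and $Y$.

A window of length $k$ contains at least $L-1$ whole codewords and meets at most $L+2$. It therefore has between $40(L-1)$ and $40(L+2)$ ones.

If the shift between two windows is a multiple of $\lambda$, they have at most $40(\mu+2)$ ones in common, and some such pair has at least $40\mu$. For any other shift, at most one ordered pair of marks can coincide. The windows then share at most one $1$ per codeword, for a total of at most $L+2$. By (7), this is at most $40\mu$.

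The Hamming distance is the total number of ones minus twice the number of common ones. Hence $|t_{\min}-80(L-\mu)|\le240$. Take $t_0=80\big(L-(R+1)(A+h)\big)$. By (7), it lies in the stated interval. ∎

## 5 Evaluation

Our comparison is analytical, and we report no experiments.

***Running Times:*** Table 1 compares the bounds. The methods that output counts give the exact kernel once the weights, which do not depend on the sequences, are supplied.

**Table 1:** Time for two sequences of length $n$, omitting logarithmic factors.

| Method | Output | Time |
|---|---|---|
| Trie [2] | $K$ | $k^{m+1}s^mn$ |
| Sorting on subsets [3] | all $M_t$, $t\le2m$ | $k2^kn$ |
| Mappability [6] | all $M_t$, $t\le2m$ | $\binom{\log n+2m+1}{2m+1}16^m mn$ |
| Mismatch jumps, after [8, 13] | all $M_t$, $t\le2m$ | $n^2m/k$ |
| Theorem 3.9 | all $M_t$, $t\le2m$ | $n+\sqrt m\,(nm/k)^2$ |
| Theorem 3.10 | $(1\pm\epsilon)K$ | $n+(nm/k)^2$ |

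For $k=n^a$ and $m=n^b$, with rational $0<b<a<1$, Algorithm 1 has exponent $\max\{1,\,2-2(a-b)\}$. The earlier exponent is $2-(a-b)$. Under SETH, the new exponent is optimal whenever it exceeds one. For example, when $k=n^{0.6}$ and $m=n^{0.1}$, the time falls from $n^{1.5}$ to near-linear.

***Normalized Kernels:*** Classifiers often use $K(X,Y)/\sqrt{K(X,X)K(Y,Y)}$. Three calls to Algorithm 1 approximate it. Since $\mathcal I_0\le K(X,X)\le n^2\mathcal I_0$, the denominator is known in advance within a polynomial factor. Theorem 4.1 therefore also applies to multiplicative approximation of the normalized kernel.

***Common Substrings:*** Let $\ell$ be the length of the longest common substring with $d\ge1$ mismatches. Testing whether $C_d>0$ for window length $k$ decides whether $\ell\ge k$. Halve $k$ until the test succeeds, and then use binary search. Every tested length is $\Omega(\ell)$, so Theorem 3.9 finds $\ell$ deterministically in time $\tilde O(n+(nd/\ell)^2)$.

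The second term is also tight under the assumptions of Theorem 4.1 with $\Delta=\Theta(\log n)$. On the instances of its proof, take $d=t_1=\Theta(m)$. Deciding whether $\ell\ge k$ then solves the gap problem. These instances have $\ell=\Theta(k)$. Indeed, $2t_{\min}>t_1$ gives $\ell<2k$, and any two substrings of length $\lceil k/2\rceil$ are at distance at most $40L+240\le t_1$.

***Closest Windows:*** The reduction can use $t_{\min}$ directly in place of $K$. Take $s=2$ and $m=\lfloor k/4\rfloor$. Under SETH, finding the closest pair of length-$k$ windows of two binary sequences then has no $O(n^{2-\delta})$ algorithm, for any efficiently computable $k=\omega(\log n)$ with $k\le n/3$. On binary data, Hamming distance equals squared Euclidean distance. The same lower bound thus applies to the unnormalized form of the time series join studied in [19].

## 6 Conclusion

We gave a deterministic relative-error algorithm for the mismatch kernel that runs in time $\tilde O(n+(nm/k)^2)$. Under SETH, its second term is optimal up to subpolynomial factors when it is polynomially larger than $n$, provided that $m=\omega(\log n)$, $k\le n/3$, and the mismatch rate stays a constant margin below $1-1/|\Sigma|$. For $m=o(\log n)$, almost linear time was already known.

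The lower bound does not cover $m=\Theta(\log n)$, rates that approach or exceed $1-1/|\Sigma|$, or additive error of the kind considered in [1]. For exact computation of all the counts $M_t$ together, a factor of up to $\sqrt m$ remains between our upper and lower bounds.
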